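\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{Capacities of compound quantum wiretap channels with classical input: non-vanishing error and the single-letter gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For compound wiretap channels with a finite input alphabet and finite-dimensional quantum outputs, we give an exact multi-letter formula for the secrecy capacity at every error level $\varepsilon<1$ and every trace-distance leakage level $\delta$. The state set is arbitrary, and the transmitter may know any fixed function of the state. For a classical receiver and a $D$-dimensional quantum wiretapper, we show that the largest possible gap between the capacity and the single-letter expression of Cai, Cai and Deppe is $\log D-O(\log\log D)$. For each $k$, the $k$-letter expression can be arbitrarily small while the capacity is arbitrarily large.
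\end{abstract}

\section{Introduction}
A code for a compound channel \cite{BBT} has to work for every member of a family of channels. If an eavesdropper in the sense of Wyner \cite{Wyn} is present, the family consists of pairs $(W_t,V_t)$, indexed by states $t\in\theta$. The state is constant during the transmission. The message should be decodable from the output of $W_t$ and hidden from an observer of the output of $V_t$. In this paper the input is classical, and both outputs may be quantum.

We treat the scenario in which the transmitter has channel state information (CSI), the scenario in which it has none, and those in which it learns a function of the state. In each of them we allow an error probability $\varepsilon$ and a leakage $\delta$ that need not vanish.

Classical compound wiretap channels were studied in \cite{LKPS,BBS}, and single quantum wiretap channels in \cite{CWY,Dev}. Cai, Cai and Deppe \cite[Theorem~1]{CCD} considered finitely many states, a classical receiver and a quantum wiretapper, with vanishing error and leakage. They gave a lower bound on the capacity without CSI, and stated that the capacity with CSI is
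\begin{equation}\label{ccd}
\min_{t\in\theta}\ \max_{U\to A\to B_tZ_t}\big(I(U;B_t)-\chi(U;Z_t)\big).
\end{equation}
A multi-letter formula without CSI was obtained in \cite{BCCD}; see also \cite[Theorem~5.3]{BDW}.

The rate (\ref{ccd}) is achievable, and for classical wiretappers it is optimal \cite{CK,BBS}. For quantum wiretappers it is not always optimal. Tikku, Berta and Renes \cite{TBR} showed this for a binary channel with one state, using the noisy repetition codes of \cite{SRS}, and they asked how large the violation can be. Hayashi and Salek \cite{HS} recently improved the rates for that example. Large violations, and violations that persist for many letters, are known for channels with quantum inputs \cite{SS,ES}, where entangled inputs can be used.

For non-vanishing error and leakage, the single classical wiretap channel was settled in \cite{WU,GW1}. Exponential strong converses for a single quantum wiretap channel are due to Beigi and Tomamichel \cite{BT} and to Cheng, Hirche and Tomamichel \cite{CHT}. Compound channels behave differently. Even without a wiretapper, their capacity depends on the admitted average error, because one can mix codes that serve different subsets of the states; see Ahlswede and Wolfowitz \cite{AW}, and \cite{LC} for an information spectrum treatment. We know of no earlier determination of the $(\varepsilon,\delta)$-capacity of compound wiretap channels without CSI, even for classical outputs.

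The remaining sections proceed as follows.

Section~\ref{known} contains the definitions and the known results on vanishing error that we need.

In Section~\ref{main} we determine the capacity for all $\varepsilon<1$ and all $\delta$, for every state set and in all the above scenarios (Theorem~\ref{T1}). It is optimal to choose at random a set of receivers to be served and a set of wiretappers to be excluded. For $T$ states, the strong converse therefore holds if $\varepsilon+\delta<1/T$, and this threshold is best possible. The formula is multi-letter in general and single-letter for degraded families. The channels with quantum inputs of \cite[Theorems~2 and~3]{CCD} are not treated.

In Section~\ref{gap} we return to the classical receiver of (\ref{ccd}) and answer the question of \cite{TBR} (Theorem~\ref{T2} and Corollary~\ref{C2}). In terms of the wiretapper's dimension $D$, the worst-case gap is $\log D-O(\log\log D)$. No fixed number of letters approximates the capacity within a constant factor or an additive constant.

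\section{Compound Wiretap Channels with Vanishing Error}\label{known}
Logarithms are binary. Let $A$ be a finite set and $P(A)$ the set of distributions on it. Let $\mathcal S(\HH)$ be the set of states on a Hilbert space $\HH$ of finite dimension $d\ge2$. We write $S$ for the von Neumann entropy, $\Delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and $\{X\ge\lambda\}$ for a spectral projector of a Hermitian operator $X$.

Let $\theta$ be a nonempty set, and let $W_t,V_t:A\to\mathcal S(\HH)$ for $t\in\theta$. Classical channels are those with diagonal outputs. For $p\in P(A^n)$ put
\[W_t^{\otimes n}(p)=\sum_{x\in A^n}p(x)\,W_t(x_1)\otimes\cdots\otimes W_t(x_n).\]
An \emph{$n$-letter ensemble} is a random variable $U$ with finitely many values, together with distributions $p_u\in P(A^n)$. Its Holevo quantity at the receiver is
\[\chi(U;B_t^n)=S\big(\E\, W_t^{\otimes n}(p_U)\big)-\E\, S\big(W_t^{\otimes n}(p_U)\big),\]
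and $\chi(U;Z_t^n)$ is defined in the same way from $V_t$. If $U$ is a single input letter with law $p$, we write $\chi(p,W_t)$ and $\chi(p,V_t)$. For $F,G\subset\theta$ let
\begin{equation}\label{CFG}
C_n(F,G)=\frac1n\sup_U\Big(\inf_{t\in F}\chi(U;B_t^n)-\sup_{t\in G}\chi(U;Z_t^n)\Big),\qquad C(F,G)=\sup_nC_n(F,G),
\end{equation}
where $\inf\emptyset=\infty$ and $\sup\emptyset=0$. These quantities are nonnegative and do not increase when $F$ or $G$ grows.

The state information is a partition of $\theta$ into nonempty \emph{cells} $\theta_s$, and the transmitter learns $s$. With CSI the cells are singletons. Without CSI there is one cell. An $(n,J)$ code consists of stochastic encoders $E_s:\{1,\dots,J\}\to P(A^n)$ and operators $D_j\ge0$ on $\HH^{\otimes n}$ with $\sum_jD_j\le\id$. For $t\in\theta_s$ let
\[\beta_{t,j}=W_t^{\otimes n}(E_s(j)),\qquad\zeta_{t,j}=V_t^{\otimes n}(E_s(j)).\]
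Error and leakage each have an average and a worst-case version:
\begin{align*}
e_t&=\frac1J\sum_j\tr\beta_{t,j}(\id-D_j),& e_t^*&=\max_j\tr\beta_{t,j}(\id-D_j),\\
l_t&=\min_{\sigma}\frac1J\sum_j\Delta(\zeta_{t,j},\sigma),& l_t^*&=\max_{j,j'}\Delta(\zeta_{t,j},\zeta_{t,j'}).
\end{align*}
The minimum is over states $\sigma$. Clearly $e_t\le e_t^*$ and $l_t\le l_t^*$.

We use the continuity bound of \cite[Lemma~2]{Win16} in the following form. If two states on $\mathbb C^d\otimes\mathcal K$ have the same marginal on $\mathcal K$ and $\Delta(\rho,\sigma)\le\tau\le1$, then
\begin{equation}\label{afw}
|S(\rho)-S(\sigma)|\le\omega(\tau):=2\tau\log d+(1+\tau)\,h\Big(\frac{\tau}{1+\tau}\Big),
\end{equation}
where $h$ is the binary entropy. Define the distance of $t$ and $t'$ as the largest of the numbers $\Delta(W_t(x),W_{t'}(x))$ and $\Delta(V_t(x),V_{t'}(x))$, $x\in A$. If it is at most $\tau$, then exchanging one channel use at a time, as in \cite{LS}, shows that the $n$-letter Holevo quantities for $t$ and $t'$ differ by at most $2n\omega(\tau)$. Hence
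\begin{equation}\label{cont}
C(F',G')\ge C(F,G)-4\omega(\tau)
\end{equation}
whenever each point of $F'$ is within $\tau$ of a point of $F$, and each point of $G'$ is within $\tau$ of a point of $G$. The channel pairs form a bounded subset of a finite-dimensional space. So $\theta$ can be divided into classes of diameter at most $\tau$ whose number is polynomial in $1/\tau$.

The first lemma combines the gentle measurement lemma \cite{Win99} with a way of merging tests similar to that in \cite{HLM}.

\begin{Lemma}\label{proj}
Let $\rho$ be a state, and let $P,Q$ be projectors with $\tr\rho P\ge1-\xi$ and $\tr\rho Q\ge1-\xi$. Then $\|\rho-QP\rho PQ\|_1\le4\sqrt\xi$. If $X\ge QPQ$ and $\lambda>0$, then $\Pi=\{X\ge\lambda\}$ satisfies $\Pi\le X/\lambda$ and $\tr\rho(\id-\Pi)\le2\lambda+8\xi$.
\end{Lemma}
\begin{IEEEproof}
From $\id-QP=(\id-Q)+Q(\id-P)$ we get $\|(\id-QP)\sqrt\rho\|_2\le2\sqrt\xi$. The first claim follows by applying the Cauchy--Schwarz inequality to both terms of
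\[\rho-QP\rho PQ=(\id-QP)\rho+QP\rho(\id-PQ).\]
Next, $\|(\id-\Pi)QP\|_\infty^2\le\|(\id-\Pi)X(\id-\Pi)\|_\infty\le\lambda$. Thus $\|(\id-\Pi)\sqrt\rho\|_2\le\sqrt\lambda+2\sqrt\xi$, and we square this. Finally, $\Pi\le X/\lambda$ because $X\ge0$.
\end{IEEEproof}

The second lemma is the known direct theorem for vanishing error. We include a proof because we need it for infinite sets and for the worst-case criteria.

\begin{Lemma}[cf.\ \cite{BCCD,BDW}]\label{direct}
Let $0<R<C(F,G)$. For all large $n$ there is an $(n,\lceil2^{nR}\rceil)$ code with a single encoder such that $e_t^*\le n^{-2}$ for all $t\in F$ and $l_t^*\le n^{-2}$ for all $t\in G$.
\end{Lemma}
\begin{IEEEproof}
If $F=\emptyset$, use a constant encoder. Otherwise choose a $k$-letter ensemble $U$ and $\gamma>0$ such that $b=\inf_F\chi(U;B_t^k)$ and $z=\sup_G\chi(U;Z_t^k)$ satisfy $b-z>kR+7\gamma$. We use $m=\lfloor n/k\rfloor$ blocks and fix the remaining letters. Let $u$ consist of $m$ independent copies of $U$. Put $W_t[u]=\bigotimes_iW_t^{\otimes k}(p_{u_i})$ and $\bar W_t=\E\, W_t[u]$, and likewise for $V_t$. Take $n^{-4}$-nets $F_n\subset F$ and $G_n\subset G$ of polynomial size, and define
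\begin{align*}
P_{t,u}&=\{W_t[u]\ge2^{-\E S(W_t[u])-m\gamma}\},&Q_t&=\{\bar W_t\le2^{-S(\bar W_t)+m\gamma}\},\\
P'_{t,u}&=\{V_t[u]\le2^{-\E S(V_t[u])+m\gamma}\},&Q'_t&=\{\bar V_t\ge2^{-S(\bar V_t)-m\gamma}\}.
\end{align*}
On average over $u$, each projector rejects the corresponding state $W_t[u]$ or $V_t[u]$ with probability at most $2^{-cm}$, where $c>0$ does not depend on $t$. Indeed, rejection means that a sum of $m$ i.i.d.\ negative log-eigenvalues $Y\ge0$ deviates from its mean by more than $m\gamma$. Chernoff's bound applies uniformly since $\E\,2^{Y/2}\le d^{k/2}$.

Let $J=\lceil2^{nR}\rceil$ and $L=\lceil2^{m(z+3\gamma)}\rceil$. Draw independent words $u_{j,i}$ for $j\le2J$ and $i\le L$. To send $j$, use $u_{j,i}$ with $i$ uniform.

Put $\Pi_u=\{\sum_{t\in F_n}Q_tP_{t,u}Q_t\ge2^{-m\gamma}\}$. Since $P_{t,u}\le2^{\E S(W_t[u])+m\gamma}W_t[u]$, Lemma~\ref{proj} gives $\E\,\Pi_u\le|F_n|2^{-m(b-3\gamma)}\id$. Decode with the square-root measurement of the $\Pi_{u_{j,i}}$. By the Hayashi--Nagaoka inequality \cite[Lemma~2]{HN}, the expected error for $t\in F_n$ is at most
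\[2\,\E\tr W_t[u](\id-\Pi_u)+8JL|F_n|2^{-m(b-3\gamma)}.\]
This is exponentially small by Lemma~\ref{proj} and the choice of $\gamma$.

For $t\in G_n$ put $X_u=Q'_tP'_{t,u}V_t[u]P'_{t,u}Q'_t$. These operators are supported on a common space of dimension at most $2^{S(\bar V_t)+m\gamma}$, and $\tr X_u^2\le2^{-\E S(V_t[u])+m\gamma}$. Comparing the trace norm with the Hilbert--Schmidt norm yields
\[\E\Big\|\frac1L\sum_iX_{u_{j,i}}-\E X_u\Big\|_1\le\sqrt{2^{m(z+2\gamma)}/L}\le2^{-m\gamma/2}.\]
By Lemma~\ref{proj}, $\E\,\Delta(\zeta_{t,j},\bar V_t)$ is therefore exponentially small.

For each message, add up the errors over $F_n$ and these distances over $G_n$. Fix a codebook for which the average of this sum over the messages is exponentially small, and keep the best $J$ messages. Passing from the nets to $F$ and $G$ changes each output by at most $n^{-3}$ in trace distance.
\end{IEEEproof}

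\section{Compound Wiretap Channels with Non-Vanishing Error and Leakage}\label{main}
A rate $R\ge0$ is \emph{$(\varepsilon,\delta)$-achievable} if there are $(n,J_n)$ codes with
\[\liminf_{n\to\infty}\frac1n\log J_n\ge R,\qquad\limsup_{n\to\infty}\sup_{t\in\theta}e_t\le\varepsilon,\qquad\limsup_{n\to\infty}\sup_{t\in\theta}l_t\le\delta.\]
The supremum of these rates is the secrecy capacity $C_S(\varepsilon,\delta)$.

An \emph{$(\varepsilon,\delta)$-cover} of $\theta'\subset\theta$ is a finitely supported probability distribution $\mu$ on pairs $(F,G)$ of subsets of $\theta'$ such that
\[\mu(t\notin F)\le\varepsilon\quad\text{and}\quad\mu(t\notin G)\le\delta\qquad\text{for all }t\in\theta'.\]

\begin{Theorem}\label{T1}
Let $(W_t,V_t)_{t\in\theta}$ have a finite input alphabet and outputs in a fixed finite-dimensional space. Let $\theta$ and its partition into cells $\theta_s$ be arbitrary. For $0\le\varepsilon<1$ and $0\le\delta\le1$,
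\begin{equation}\label{formula}
C_S(\varepsilon,\delta)=\inf_s\ \sup_{\mu}\ \min_{(F,G):\,\mu(F,G)>0}C(F,G),
\end{equation}
where $\mu$ runs over the $(\varepsilon,\delta)$-covers of $\theta_s$. The capacity is the same if $e_t,l_t$ are replaced by $e_t^*,l_t^*$. If $\delta=0$, one may also require that the Holevo quantity between the message and the wiretapper tends to zero uniformly in $t$.
\end{Theorem}

By the last two statements and Pinsker's inequality, $C_S(0,0)$ is the capacity in the sense of \cite{CCD}.

\begin{IEEEproof}
\textit{1) Lower bound}

Let $0<R<R'$, with $R'$ below the right-hand side of (\ref{formula}). For every $s$ choose a cover $\mu_s$ of $\theta_s$ with $C(F,G)>R'$ on its support. Choose $\tau>0$ with $4\omega(\tau)<R'-R$, and divide $\theta$ into finitely many classes of diameter at most $\tau$. Let $\hat F$ be the union of the classes that meet $F$. As $(F,G)$ runs through the supports of all the $\mu_s$, only finitely many pairs $(\hat F,\hat G)$ occur. Call them $(F_i,G_i)$. By (\ref{cont}), $C(F_i,G_i)>R$.

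As in \cite[Section~IV]{CCD}, a short first block tells the receiver which code follows. Let $F_*=\bigcup_iF_i$. For each nonempty $F_i$ there is an ensemble whose Holevo quantity at the receiver is bounded away from zero on $F_i$. The product of these finitely many ensembles shows that $C(F_*,\emptyset)>0$. By Lemma~\ref{direct}, the index $i$ can thus be sent in $\lceil\sqrt n\rceil$ letters, with maximal error tending to zero uniformly on $F_*$. For the other $n'=n-\lceil\sqrt n\rceil$ letters, Lemma~\ref{direct} supplies a code of rate $R$ for each $(F_i,G_i)$.

Given $s$, the transmitter draws $(F,G)$ from $\mu_s$, independently of the message. It sends the index $i$ of $(\hat F,\hat G)$ and then uses the $i$-th code. For $t\in\theta_s$ we obtain, uniformly in $t$,
\[e_t^*\le\mu_s(t\notin F)+o(1)\le\varepsilon+o(1).\]
Given $i$, the wiretapper's state is a product over the two blocks, and the first factor does not depend on the message. Convexity of the trace distance gives
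\[l_t^*\le\mu_s(t\notin G)+(n')^{-2}\le\delta+(n')^{-2}.\]
If $\delta=0$, then (\ref{afw}) in dimension $d^n$ bounds the wiretapper's Holevo quantity by $O(1/n)$.

\medskip
\textit{2) Upper bound: concentration}

Let $n\ge2$ and $\mathcal D(X)=(1-\frac1n)X+\frac{\tr X}{nd}\,\id$. For a state $\rho$ on $\HH^{\otimes n}$ put
\[\tilde\rho=\mathcal D^{\otimes n}(\rho),\qquad K[\rho]=-\log\tilde\rho.\]
For strictly positive classical channels, the logarithm of an output distribution is a Lipschitz function and hence concentrates; this was exploited in \cite{PV}. The next lemma is a quantum counterpart. It uses Lipschitz observables in the sense of \cite{DMTL} and a variance inequality of the kind found in \cite{DMRF}.

\begin{Lemma}\label{conc}
For every state $\rho$ on $\HH^{\otimes n}$ we have $\rho\le4\tilde\rho$ and $0\le K[\rho]\le n\log(nd)\,\id$. In every product state, the variance of $K[\rho]$ is at most $v_n:=\frac n4\log^2(nd^2)$.
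\end{Lemma}

\textit{Proof of Lemma~\ref{conc}.} Expanding $\mathcal D^{\otimes n}$ gives $\tilde\rho\ge(1-\frac1n)^n\rho\ge\rho/4$ and $\tilde\rho\ge(nd)^{-n}\id$. For every position $i$,
\[\frac1{nd}\,\id_i\otimes\tr_i\tilde\rho\ \le\ \tilde\rho\ \le\ d\,\id_i\otimes\tr_i\tilde\rho.\]
The left inequality comes from the $i$-th copy of $\mathcal D$. The right one holds because $d^{-1}\id_i\otimes\tr_i\tilde\rho$ is the average of the $d^2$ conjugates of $\tilde\rho$ by the Weyl operators at position $i$. The logarithm is operator monotone. Hence $K[\rho]=K_i+R_i$, where $K_i$ acts trivially at position $i$ and $\|R_i\|_\infty\le\frac12\log(nd^2)$.

Purify the product state as $\psi=\psi_1\otimes\cdots\otimes\psi_n$, and let $\Pi_i$ project the $i$-th factor onto $\psi_i$. These projectors commute, so $\id-|\psi\rangle\langle\psi|\le\sum_i(\id-\Pi_i)$. Also $(\id-\Pi_i)K_i\psi=0$. The variance is therefore
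\[\big\|(\id-|\psi\rangle\langle\psi|)K[\rho]\psi\big\|^2\le\sum_i\|(\id-\Pi_i)R_i\psi\|^2\le v_n.\qquad\square\]

We also need two entropy estimates. For states $\rho,\rho'$ on $\HH^{\otimes n}$,
\begin{align}
S(\rho')&\le\tr\rho'K[\rho],\label{Sup}\\
S(\rho')&\ge\tr\rho'K[\rho]-\log(4c)\qquad\text{if }\rho'\le c\rho.\label{Slow}
\end{align}
Indeed, $\tr\rho'K[\rho]-S(\rho')$ is the relative entropy of $\rho'$ with respect to $\tilde\rho$. It is nonnegative, and it is at most $\log(4c)$ when $\rho'\le4c\tilde\rho$.

\medskip
\textit{3) Upper bound: every code yields a cover}

Fix an $(n,J)$ code, a cell $\theta_s$ and a finite set $\theta'\subset\theta_s$. Let $M$ be a uniform message and $X\in A^n$ the input drawn from $E_s(M)$. For $t\in\theta'$ let $\bar\beta_t=\frac1J\sum_j\beta_{t,j}$, and let $\sigma_t$ attain the minimum in $l_t$. Define
\begin{align*}
f_t(j,x)&=\tr W_t^{\otimes n}(x)\big(K[\bar\beta_t]-K[\beta_{t,j}]\big),\\
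g_t(j,x)&=\tr V_t^{\otimes n}(x)\big(K[\sigma_t]-K[\zeta_{t,j}]\big).
\end{align*}
These are functions of classical data, so we can condition on all of them at once. For a number $w\ge\sqrt{v_n}$ consider the random sets
\[\mathsf F=\{t\in\theta':f_t(M,X)\ge\log J-3w\},\qquad\mathsf G=\{t\in\theta':g_t(M,X)\le3w\}.\]
Put $\xi=v_n/w^2$, $N_n=1+\lceil n\log(nd)\rceil$ and $\eta_n=10\sqrt\xi+8N_n2^{-w}/\xi$. We claim that for all $t\in\theta'$
\begin{align}
\Pr(t\notin\mathsf F)&\le e_t+\eta_n,\label{A}\\
\Pr(t\notin\mathsf G)&\le l_t+\eta_n,\label{B}
\end{align}
and that every pair $(F,G)$ with $q:=\Pr(\mathsf F=F,\mathsf G=G)>0$ satisfies
\begin{equation}\label{C}
\log J\le nC_n(F,G)+6w+2\log(4/q).
\end{equation}
In the proofs of (\ref{A}) and (\ref{B}), $k$ runs over $\{0,\dots,N_n-1\}$.

\smallskip
\textit{Proof of (\ref{A}).} Let
\[Q_k=\{K[\bar\beta_t]\le k+w\},\qquad P_{j,k}=\{K[\beta_{t,j}]\ge k-1-\log J+2w\}.\]
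Then $\tr Q_k\le2^{k+w}$. From $\beta_{t,j}\le4\tilde\beta_{t,j}$ we get $P_{j,k}\beta_{t,j}P_{j,k}\le8J2^{-k-2w}\id$.

Suppose that $f_t(j,x)<\log J-3w$, and let $k=\lceil\tr W_t^{\otimes n}(x)K[\bar\beta_t]\rceil$. In the product state $W_t^{\otimes n}(x)$, the mean of $K[\bar\beta_t]$ is at most $k$, and the mean of $K[\beta_{t,j}]$ exceeds $k-1-\log J+3w$. By Lemma~\ref{conc} and Chebyshev's inequality, each of $Q_k$ and $P_{j,k}$ accepts this state with probability at least $1-\xi$. By Lemma~\ref{proj} we may replace it by $Q_kP_{j,k}W_t^{\otimes n}(x)P_{j,k}Q_k$ at a cost of $4\sqrt\xi$.

For fixed $j$ and $k$, the states $W_t^{\otimes n}(x)$ in question, weighted by $E_s(j)$, add up to at most $\beta_{t,j}$. So the probability that $t\notin\mathsf F$ and the message is decoded correctly is at most
\begin{align*}
4\sqrt\xi+\frac1J\sum_{j,k}\tr D_jQ_kP_{j,k}\beta_{t,j}P_{j,k}Q_k
&\le4\sqrt\xi+\sum_k8\cdot2^{-k-2w}\tr Q_k\\
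&\le4\sqrt\xi+8N_n2^{-w}\le\eta_n.
\end{align*}
This proves (\ref{A}).

\smallskip
\textit{Proof of (\ref{B}).} Now let
\[P_{j,k}=\{K[\zeta_{t,j}]\le k+w\},\qquad Q_k=\{K[\sigma_t]\ge k-1+2w\},\qquad\Pi_j=\Big\{\sum_kQ_kP_{j,k}Q_k\ge\xi\Big\}.\]
We have $\tr P_{j,k}\le2^{k+w}$ and $Q_k\sigma_tQ_k\le8\cdot2^{-k-2w}\id$. Hence $\tr\sigma_t\Pi_j\le8N_n2^{-w}/\xi$.

Suppose that $g_t(j,x)>3w$, and let $k=\lceil\tr V_t^{\otimes n}(x)K[\zeta_{t,j}]\rceil$. The mean of $K[\sigma_t]$ in $V_t^{\otimes n}(x)$ exceeds $k-1+3w$. As before, each of $P_{j,k}$ and $Q_k$ accepts this state with probability at least $1-\xi$. Lemma~\ref{proj} gives $\tr V_t^{\otimes n}(x)\Pi_j\ge1-10\xi$. Therefore
\[l_t\ge\frac1J\sum_j\tr(\zeta_{t,j}-\sigma_t)\Pi_j\ge\Pr(t\notin\mathsf G)-10\xi-8N_n2^{-w}/\xi,\]
which proves (\ref{B}).

\smallskip
\textit{Proof of (\ref{C}).} Condition $(M,X)$ on the event $\{\mathsf F=F,\mathsf G=G\}$. The conditioned message is an $n$-letter ensemble $U$. If $q_j$ is the probability of the event given $M=j$, then $\Pr(U=j)=q_j/(Jq)$. We omit the messages with $q_j=0$, and mark conditional outputs and expectations by a prime. Then
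\[\bar\beta'_t\le\bar\beta_t/q,\qquad\zeta'_{t,j}\le\zeta_{t,j}/q_j.\]
For $t\in F$, apply (\ref{Slow}) to $(\rho',\rho)=(\bar\beta'_t,\bar\beta_t)$ and (\ref{Sup}) to $(\beta'_{t,j},\beta_{t,j})$. This gives
\[\chi(U;B_t^n)\ge\E'f_t-\log(4/q)\ge\log J-3w-\log(4/q).\]
For $t\in G$, apply (\ref{Sup}) to $(\E'\zeta'_{t,U},\sigma_t)$ and (\ref{Slow}) to $(\zeta'_{t,j},\zeta_{t,j})$. This gives
\[\chi(U;Z_t^n)\le\E'g_t+\E'\log(4/q_U)\le3w+\log(4/q),\]
by Jensen's inequality and $\E'(1/q_U)\le1/q$. Subtraction proves (\ref{C}). Our conventions cover the cases in which $F$ or $G$ is empty.

\medskip
\textit{4) Upper bound: the limit}

Let $R$ be $(\varepsilon,\delta)$-achievable. Fix $s$ and $0<\tau\le1$. Choose a finite set $\theta'\subset\theta_s$ and a map $\pi:\theta_s\to\theta'$ that moves each point by at most $\tau$. Apply part 3 to a code sequence achieving $R$, with $w=n^{2/3}$ and $n$ large. Then $\eta_n\to0$.

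The laws of $(\mathsf F,\mathsf G)$ are distributions on a fixed finite set, so a subsequence converges to some $\mu$. By (\ref{A}) and (\ref{B}), $\mu$ is an $(\varepsilon,\delta)$-cover of $\theta'$. If $\mu(F,G)>0$, then $q$ in (\ref{C}) has a positive limit along the subsequence, and so $C(F,G)\ge R$. The law of $(\pi^{-1}F,\pi^{-1}G)$ under $\mu$ is an $(\varepsilon,\delta)$-cover of $\theta_s$. By (\ref{cont}), $C\ge R-4\omega(\tau)$ on its support. Letting $\tau\to0$ and taking the infimum over $s$ completes the proof.
\end{IEEEproof}

\begin{Corollary}\label{C1}
Under the assumptions of Theorem~\ref{T1}, $C_S(0,0)=\inf_sC(\theta_s,\theta_s)$, and the following holds.
\begin{enumerate}
\item[(a)] If each cell has at most $T$ elements and $\varepsilon+\delta<1/T$, then $C_S(\varepsilon,\delta)=C_S(0,0)$.
\item[(b)] For each $T$ there is a classical compound wiretap channel with $T$ states such that, without CSI, $C_S(\varepsilon,\delta)>C_S(0,0)$ whenever $\varepsilon+\delta\ge1/T$.
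\item[(c)] Suppose that for all $t,t'$ in a common cell, $V_{t'}$ is $W_t$ followed by a quantum channel. Then in (\ref{formula}), for $F\ne\emptyset$,
\[C(F,G)=\max_{p\in P(A)}\Big(\inf_{t\in F}\chi(p,W_t)-\sup_{t\in G}\chi(p,V_t)\Big).\]
In this case $C_S(\varepsilon,\delta)=C_S(0,0)$ for $\varepsilon+\delta<1/|A|$, even if the cells are infinite.
\end{enumerate}
\end{Corollary}
\begin{IEEEproof}
The only $(0,0)$-cover of $\theta_s$ is the point mass at $(\theta_s,\theta_s)$. In case (a), the union bound shows that every cover gives this pair positive probability.

For (c), let $\phi_{t,t'}(p)=\chi(p,W_t)-\chi(p,V_{t'})$. Consider an ensemble $U$ whose input $X$ has marginals $p_1,\dots,p_n$ with average $\bar p$. Then
\[\chi(U;B_t^n)-\chi(U;Z_{t'}^n)\le\chi(X;B_t^n)-\chi(X;Z_{t'}^n)\le\sum_i\phi_{t,t'}(p_i)\le n\phi_{t,t'}(\bar p).\]
The first step is data processing given $U$. The second is data processing for the relative entropy between the output and the product of its marginals. The third is the concavity of $\phi_{t,t'}$, which is data processing for the Holevo quantity of a mixing variable. Since $\bar p$ does not depend on $(t,t')$, the formula follows. For $G=\emptyset$, use a constant channel in place of $V_{t'}$.

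If $R>C(\theta_s,\theta_s)$, the compact convex sets $\{p:\phi_{t,t'}(p)\ge R\}$, $t,t'\in\theta_s$, have no common point. By Helly's theorem, the same is true for some collection of at most $|A|$ pairs $(t,t')$. If $|A|(\varepsilon+\delta)<1$, then every cover has in its support an $(F,G)$ such that $F\times G$ contains all these pairs. For it, $C(F,G)\le R$.

For (b), let the inputs be the pairs $(i,y)\in\{1,\dots,2T\}\times\{0,1\}$. All outputs show $i$. The channel $W_t$ also shows $y$ unless $i=t$, and $V_t$ also shows $y$ exactly when $i=T+t$. Part (c) applies, and $\phi_{t,t}(p)\le1-p(i\in\{t,T+t\})$. Averaging over $t$ gives $C_S(0,0)\le1-1/T$.

A uniform bit $y$ with $i=t$ shows $C(\theta\setminus\{t\},\theta)\ge1$, and with $i=T+t$ it shows $C(\theta,\theta\setminus\{t\})\ge1$. Choose $\varepsilon'\in[0,\varepsilon]$ and $\delta'\in[0,\delta]$ with sum $1/T$. Give weight $\varepsilon'$ to each pair of the first kind and $\delta'$ to each pair of the second kind. This cover proves $C_S(\varepsilon,\delta)\ge1$.
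\end{IEEEproof}

\begin{Remark}
With CSI we have $T=1$, and the capacity is $\inf_tC(\{t\},\{t\})$ for $\varepsilon+\delta<1$. The converse in this special case also follows from \cite{BT,CHT}, even in exponential form. The additional content of Theorem~\ref{T1} lies in cells with several states, where one code must be decomposed for many receivers and wiretappers simultaneously.
\end{Remark}

\begin{Remark}
The proof of (\ref{A}) allows a separate decoder for each $t$. Revealing the state to the receiver therefore does not change $C_S(\varepsilon,\delta)$.
\end{Remark}

\section{Classical Channels with a Quantum Wiretapper}\label{gap}
We now compare the capacity with (\ref{ccd}). One state suffices. For a classical channel $W$ and a classical quantum channel $V$, write $C_k(W,V)$ and $C(W,V)$ for the quantities (\ref{CFG}) with $F=G=\theta$ a singleton. Then $C_1(W,V)$ is the expression (\ref{ccd}), and $C(W,V)$ is the secrecy capacity for all $\varepsilon+\delta<1$.

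\begin{Theorem}\label{T2}
Let $r\ge23$ and $\ell\ge1$ be integers. Put $d=2^r$, $D=d^\ell$ and $m=\lfloor d/r^5\rfloor$. There are a classical channel $W$ with $D^m$ inputs and $D^{m+1}$ outputs, and a channel $V$ with pure output states in $\mathbb C^D$, such that
\begin{align}
C(W,V)&\ge\ell\,(r-5\log r-5),\label{big}\\
C_1(W,V)&\le6\ell+5+2\log(1+\ell r).\label{small}
\end{align}
\end{Theorem}

\begin{IEEEproof}
The receiver gets a random hash value of the input, and the wiretapper gets a generic pure state. In one use the two are almost equally informative, whatever the input distribution. When an input is repeated, the receiver keeps collecting new hash values, whereas the wiretapper's states remain in a symmetric subspace.

Let $A=\mathbb F_D^m$. On input $x$, the channel $W$ draws $v\in\mathbb F_D^m$ uniformly and outputs $(v,\sum_iv_ix_i)$. The channel $V$ outputs the pure state
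\[\psi_x=\psi_{x,1}\otimes\cdots\otimes\psi_{x,\ell},\qquad\psi_{x,i}\in\{\pm d^{-1/2}\}^d,\]
with signs chosen in part 2. Both channels have Holevo capacity at most $\log D=\ell r$. Since $r\ge23$, we have $m\ge1$, and hence $d/(2r^5)\le m\le d$.

\medskip
\textit{1) Lower bound on the capacity}

Choose $x$ uniformly and send it $\nu$ times. The receiver's information is $\log D$ times the expected rank of $\nu$ random vectors in $\mathbb F_D^m$. The $i$-th vector lies in the span of the earlier ones with probability at most $D^{i-1-m}$. Summed over $i\le m$, this is at most $1/(D-1)$. So the receiver's information is at least
\begin{equation}\label{bob}
\min(\nu,m)\log D-1.
\end{equation}
After reordering factors, $\psi_x^{\otimes\nu}$ lies in the $\ell$-th tensor power of the symmetric subspace of $(\mathbb C^d)^{\otimes\nu}$. So the wiretapper's Holevo quantity is at most
\begin{equation}\label{eve}
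\ell\log\binom{d+\nu-1}{\nu}.
\end{equation}
For $\nu=m$ this is at most $\ell m\log(2ed/m)\le\ell m(5\log r+4)$. Thus $C_m(W,V)\ge\ell(r-5\log r-4)-1/m$, which gives (\ref{big}).

\medskip
\textit{2) Choice of the wiretapper's states}

Let $u_Y$ denote the uniform distribution on a set $Y\subset A$.

\begin{Lemma}\label{signs}
The signs can be chosen so that $\chi(u_Y,V)\ge\log\min(|Y|,D)-6\ell-2$ for every nonempty $Y\subset A$.
\end{Lemma}

\textit{Proof of Lemma~\ref{signs}.} The outputs are pure, so $\chi(u_Y,V)=S(\rho_Y)$ with $\rho_Y=V(u_Y)$. If $|Y|>D$, then $u_Y$ is a mixture of uniform distributions on subsets of size $D$. By concavity it suffices to treat $\kappa:=|Y|\le D$.

Choose all signs independently and uniformly. The state $\rho_Y$ depends on $L=\kappa\ell d$ of them. Since $\E|\langle\psi_x|\psi_{x'}\rangle|^2=1/D$ for $x\ne x'$, we have $\E\tr\rho_Y^2\le2/\kappa$. Hence the set $\mathcal G$ of sign patterns with $\tr\rho_Y^2\le4/\kappa$ has probability at least $1/2$. On this set,
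\[S(\rho_Y)\ge-\log\tr\rho_Y^2\ge\log\kappa-2.\]

The Hamming distance to $\mathcal G$ changes by at most one when a sign is flipped. By the bounded differences inequality \cite{McD}, each one-sided deviation of size $y$ from its mean has probability at most $e^{-2y^2/L}$. Applying this to both tails gives $\Pr(\mathcal G)\Pr(\text{distance}\ge y)\le e^{-y^2/L}$. With $y=L/r^2$, the probability that the distance is at least $L/r^2$ is therefore at most
\[2e^{-\kappa\ell d/r^4}\le2e^{-\kappa\log|A|},\]
because $\log|A|=m\ell r\le\ell d/r^4$. There are at most $|A|^\kappa$ sets of size $\kappa$, and $2\sum_{\kappa\ge1}|A|^{-\kappa(\log e-1)}<1$. We can thus fix the signs so that, for every $Y$ with $|Y|\le D$, changing a fraction of at most $r^{-2}$ of the signs belonging to $Y$ produces a pattern in the corresponding set $\mathcal G$.

For a given $Y$, let $\alpha_{x,i}$ be the fraction of signs changed in $\psi_{x,i}$. The old and the new vector have inner product $1-2\alpha_{x,i}$, so their trace distance is at most $2\sqrt{\alpha_{x,i}}$. Make the changes in $\ell$ steps, where step $i$ alters the $i$-th factor for all $x\in Y$. This step preserves the marginal of the mixture on the other factors. It moves the mixture by a trace distance $\tau_i\le\frac2\kappa\sum_{x\in Y}\sqrt{\alpha_{x,i}}$. By concavity of the square root, $\sum_i\tau_i\le2\ell/r$. By (\ref{afw}), the entropy changes in total by at most $\sum_i(2r\tau_i+2)\le6\ell$.\hfill$\square$

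\medskip
\textit{3) Upper bound on the single-letter expression}

The receiver satisfies a similar bound, by the usual collision argument for universal hashing \cite{BBCM}. Two independent uniform elements of $Y$ have the same hash value with probability at most $1/|Y|+1/D$, on average over $v$. Entropy is at least the negative logarithm of the collision probability. Jensen's inequality therefore gives
\begin{equation}\label{hash}
\chi(u_Y,W)\ge\log\min(|Y|,D)-1.
\end{equation}

Now let $p\in P(A)$. Order the letters by decreasing probability, and let $Y_\kappa$ consist of the first $\kappa$ of them. Then $p=\sum_\kappa\lambda_\kappa u_{Y_\kappa}$ for a probability vector $\lambda$. Put
\[\Phi(p)=\sum_\kappa\lambda_\kappa\log\min(\kappa,D).\]
Concavity, Lemma~\ref{signs} and (\ref{hash}) give
\[\chi(p,W)\ge\Phi(p)-1,\qquad\chi(p,V)\ge\Phi(p)-6\ell-2.\]

For the reverse direction, draw $\kappa$ from $\lambda$ and then the input from $u_{Y_\kappa}$. Let $\iota=\lceil\log\min(\kappa,D)\rceil$, which takes at most $1+\log D$ values. Given $\iota$, either channel conveys at most $\iota$ bits. If $\iota<\log D$, this is because the input lies in $Y_{2^\iota}$, and otherwise it is the capacity bound. By the chain rule, both $\chi(p,W)$ and $\chi(p,V)$ are at most $\Phi(p)+\Lambda$, where $\Lambda=1+\log(1+\log D)$.

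Consequently $\phi(p)=\chi(p,W)-\chi(p,V)$ lies in $[-1-\Lambda,\ 6\ell+2+\Lambda]$ for all $p$. Every one-letter ensemble then satisfies
\[\chi(U;B)-\chi(U;Z)=\phi(\E\, p_U)-\E\,\phi(p_U)\le6\ell+3+2\Lambda,\]
which is (\ref{small}).
\end{IEEEproof}

\begin{Corollary}\label{C2}
Consider pairs of a finite classical channel $W$ and a finite-dimensional classical quantum channel $V$.
\begin{enumerate}
\item[(a)] The supremum of $C(W,V)-C_1(W,V)$ over all pairs with wiretapper dimension $D$ is $\log D-O(\log\log D)$ as $D\to\infty$.
\item[(b)] For each $\eta\in(0,1)$ there is a constant $c$ such that, for infinitely many $D$, some pair with wiretapper dimension $D$ and alphabets of size at most $D^c$ has $C_1(W,V)\le\eta\log D$ and $C(W,V)\ge(1-\eta)\log D$.
\item[(c)] For each $k$ and each $\eta\in(0,1)$ there is a pair with
\[\max_{n\le k}C_n(W,V)\le\eta,\qquad C(W,V)\ge1/\eta,\qquad C(W,V)\ge(1-\eta)\max_p\chi(p,W).\]
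\end{enumerate}
\end{Corollary}
\begin{IEEEproof}
Every pair satisfies $C(W,V)\le\max_p\chi(p,W)\le C_1(W,V)+\log D$. Theorem~\ref{T2} with $\ell=1$ and $r=\lfloor\log D\rfloor$ gives a gap of at least $r-7\log r-17$. This proves (a). For (b), fix a large $r$ depending on $\eta$, take $c=m+1$, and let $\ell\to\infty$.

For (c), take the pair $(W,V)$ of Theorem~\ref{T2} with $\ell=1$ and $r=b^3$, where $b$ is a large integer. Let $q=b^{-2}$. The channels $W'$ and $V'$ deliver the output of $W$ and $V$, respectively, with probability $q$, and an erasure symbol otherwise.

For an $n$-letter ensemble, the difference of the two Holevo quantities is $\E[\chi(U;B_I)-\chi(U;Z_I)]$. Here the random set $I\subset\{1,\dots,n\}$ contains each position independently with probability $q$, and $B_I,Z_I$ are the outputs of $W,V$ at the positions in $I$. The bracket is zero if $I=\emptyset$, at most $C_1(W,V)$ if $|I|=1$, and at most $r|I|\le r|I|(|I|-1)$ otherwise. So for $n\le k$,
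\[C_n(W',V')\le qC_1(W,V)+kq^2r=O(b^{-2}\log b)+k/b.\]

Now repeat a uniform input $m/q$ times. The number $\nu$ of unerased outputs has mean $m$ and variance at most $m$. Hence $\E\min(\nu,m)\ge m-\sqrt m$. The expression (\ref{eve}) is concave in $\nu$, so its expectation is at most its value at $m$. Together with (\ref{bob}), this gives
\[C(W',V')\ge\frac qm\Big((m-\sqrt m)\,r-1-m(5\log r+4)\Big)=(1-o(1))\,b\]
as $b\to\infty$. Since $\max_p\chi(p,W')\le qr=b$, the pair $(W',V')$ has all three properties for large $b$.
\end{IEEEproof}

\begin{Remark}
Repetition is also the source of the gain in \cite{SRS,TBR}. The large gap here comes from Lemma~\ref{signs}, which keeps the wiretapper's one-letter information high on all subsets of a very large alphabet. In (a) the alphabets are almost exponential in $D$. Part (b) shows that a gap proportional to $\log|A|$ occurs as well. In (c) the $k$-letter expression is arbitrarily small, but we do not show that it can be exactly zero while the capacity is large.
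\end{Remark}

\end{document}
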